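# Bad Values at No Extra Cost: Realizable Regret Rates for Robust Misspecified Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A misspecified linear bandit is *robust* if every weighted least-squares fit of its mean rewards ranks the optimal arm first. Banerjee and Gopalan showed that LinUCB has regret $\tilde O(d\sqrt T\,\Delta_{\max}/\Delta_{\rm rob})$ on such instances, where the margin $\Delta_{\rm rob}$ can be arbitrarily smaller than the true gaps. We show that for almost every feature matrix, robust misspecification costs only logarithmic factors. For $K$ arms in general position in $\mathbb R^d$, an exponential-weights algorithm has regret $O(\sqrt{dT\log T\log(K/\delta)})$ with probability $1-\delta$ on every robust instance. This nearly matches the lower bound for exactly linear rewards. With adversarially chosen contexts, the regret is $\tilde O(d\sqrt T)$ in general position and $\tilde O(d^2\sqrt T)$ for arbitrary features. These bounds do not involve $\Delta_{\rm rob}$, and they are logarithmic in the numbers of arms and contexts. The proofs rest on an inequality showing that matrices of robust rewards have diagonals almost as small as those of rank-$d$ matrices.

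## 1 INTRODUCTION

A linear reward model reduces the regret of a $K$-armed bandit from order $\sqrt{KT}$ to order $\sqrt{dT\log K}$, provided that the model is exact [Bubeck et al., 2012]. Banerjee and Gopalan [2026] identified a class of inexact models that still lead to the right decision. On these *robust instances*, least squares may predict the rewards poorly, but its greedy arm is optimal however the arms are weighted.

Their guarantees for LinUCB, listed in Table 1, involve the smallest fitted gap $\Delta_{\rm rob}$. They remark that this dependence does not seem removable. It can make the bounds vacuous even when all true gaps are constant.

| Guarantee | Banerjee and Gopalan [2026] | This paper, general position |
|---|---|---|
| Fixed arms | $d\sqrt T\,\Delta_{\max}/\Delta_{\rm rob}$ (Thm. 3.8) | $\sqrt{dT\log K}$ |
| Gap dependent | $d^2\Delta_{\max}/\Delta_{\rm rob}^2$ (Cor. 3.9) | $d\log K/\Delta_{\min}$ |
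| Contexts in $\mathcal X$ | $d\sqrt T\,\Delta_{\max}/\Delta_{\rm rob}$ (Thm. A.16) | $d\sqrt{T\log(\lvert\mathcal X\rvert K)}$ |

Table 1: Regret on robust instances, omitting logarithms of $T$, $d$, $1/\delta$, $\log K$ and the gaps.

We ask whether a robust instance can be learned as fast as a realizable one. For features in general position it can, up to logarithmic factors, although not by LinUCB.

**Contribution and Organization of the Paper.** Section 2 defines a parameter $\kappa$ of the feature matrix that equals $d$ in general position and never exceeds $d^3$. Section 3 gives an algorithm with regret $\tilde O(\sqrt{\kappa T})$ and a variant with regret $\tilde O(\kappa/\Delta_{\min})$. Both use a reward estimator that we call an optimistic kernel. Section 4 contains the main technical result, that such kernels exist with variance $O(\kappa\log T)$. Section 5 treats contextual bandits. Proofs are in the appendices.

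**Related Work.** Earlier results fall into two groups. The *first* allows a uniform approximation error and pays a term linear in $T$ [Ghosh et al., 2017, Lattimore et al., 2020, Maran and Szepesvári, 2026]. The *second* obtains sublinear regret from errors that are small relative to the gaps [Liu et al., 2023, Zhang et al., 2023]. The strongest of these results allow each arm an error of $\rho$ times its gap, with $\rho=O(1/\sqrt d)$ [Liu et al., 2024, 2025]. Robust instances can have $\rho$ arbitrarily close to one, as the example below shows. For them, the only published guarantees we know are those of Banerjee and Gopalan [2026] and those that ignore the features.

Our tools have several sources. The diagonal inequality is modeled on the rank argument of Russo and Van Roy [2016]. Deriving an estimator from such an inequality by duality follows Lattimore and György [2021]. Exponential weights with a kernel estimator appears in Bubeck et al. [2017], and weights over policies in Auer et al. [2002]. Our update uses a truncation in the style of Catoni [2012]. We also use volume sampling [Dereziński et al., 2022] and the link between uneven linear dependencies and line minors (see Dadush et al. [2025]).

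**Illustrative Example.** For small $\gamma,\xi>0$, let
$$\varphi_1=(\tfrac34,\gamma),\quad \varphi_2=(\tfrac34,0),\quad \varphi_3=(0,-1),\qquad \mu=(1,\tfrac12,-\xi).\tag{1}$$
These features are in general position. Interpolating the pairs $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ gives the predictions
$$(1,\tfrac12,-\tfrac1{2\gamma}),\qquad(1,1-\gamma\xi,-\xi),\qquad(\tfrac12+\gamma\xi,\tfrac12,-\xi).$$
Arm 1 always leads, so the instance is robust. Its true gaps are at least $1/2$, yet $\Delta_{\rm rob}=\gamma\xi$. A linear function whose errors are at most $\rho\le1$ times the gaps is exact on arm 1 and has $\theta_2\le3$, which forces $\rho\ge1-6\gamma$. Proposition 3.5 shows that LinUCB can lose $T/4$ here.

## 2 ROBUST INSTANCES AND THE SPANNING NUMBER

**Problem Setting and Notation.** There are $K\ge2$ arms. Their features $\varphi_a$, the rows of $\Phi$, span $\mathbb R^d$. The unknown mean vector $\mu$ has a unique best arm $k$, and its smallest and largest positive gaps are $\Delta_{\min}$ and $\Delta_{\max}$. In round $t$ the learner plays $A_t$ and observes $y_t$. The regret is $\mathrm{Reg}_T=\sum_{t\le T}(\mu_k-\mu_{A_t})$.

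For nonnegative weights $p$, a vector $\nu$ and a matrix $M$ with rows $M_a$, write
$$\|\nu\|_p^2=\sum_jp_j\nu_j^2,\qquad\|M\|_p^2=\sum_{a,j}p_ap_jM_{aj}^2 .$$
The letter $C$ denotes an absolute constant that may change between occurrences.

**Assumption 2.1** (*Scale*). The means lie in $[-1,1]$. Given the past and $A_t$, the reward $y_t$ has mean $\mu_{A_t}$ and variance at most $1$.

This covers conditionally $1$-sub-Gaussian noise, and also heavy-tailed noise.

**Robust Instances.** A *basis* is a set $B$ of $d$ arms with linearly independent features. Let $\theta_B(\nu)=\Phi_B^{-1}\nu_B$ be the parameter that interpolates $\nu$ on $B$. By Theorem 4.1 of Banerjee and Gopalan [2026], their definition by weighted least squares is equivalent to the following.

**Definition 2.2** (*Robust Region*). The region $\mathcal R_k$ consists of all $\mu$ with unique best arm $k$ such that
$$\Delta_{\rm rob}:=\min_{B}\min_{j\ne k}\langle\varphi_k-\varphi_j,\theta_B(\mu)\rangle>0 .$$

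An arm is a *candidate* if it is the unique maximizer of $\varphi_a^\top\theta$ for some $\theta$. The best arm of a robust instance is a candidate.

**Definition 2.3** (*Spanning Number*). Let $s(\Phi)$ be the least $s$ such that every $s$ arms span $\mathbb R^d$. Put $\kappa=\min\{s(\Phi),d^3\}$.

The features are in *general position* if $s(\Phi)=d$. This holds on an open set of matrices whose complement has Lebesgue measure zero. We require no quantitative separation from degeneracy.

## 3 ALGORITHMS WITH MARGIN-FREE REGRET

Under misspecification, the least-squares estimate can undervalue the optimal arm. Importance weighting is unbiased, but its variance is of order $K$. Exponential weights needs less than unbiasedness: the estimate must not undervalue the optimal arm, and it must be correct on average over the arms.

**Definition 3.1** (*Optimistic Kernel*). Let $p$ be a distribution on the arms. A pair $Q\in\mathbb R^{K\times K}$, $\lambda\in[0,1]^K$ is a $(\Gamma,\varepsilon)$-optimistic kernel for $p$ if:

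- (K1) $\sum_jp_jQ_{aj}\nu_j\ge\lambda_a\nu_a$ whenever $p_a>0$ and $\nu\in\mathcal R_a$;
- (K2) $\sum_ap_aQ_{aj}=\lambda_j$ whenever $p_j>0$;
- (K3) $\|Q\|_p^2\le\Gamma$ and $\sum_ap_a(1-\lambda_a)\le\varepsilon$.

These are convex constraints that depend only on $\Phi$ and $p$. Theorem 4.3 shows that they are feasible for every $p$ supported on candidates when $\varepsilon=1/T$ and
$$\Gamma=4C_0^2\,\kappa\lceil\log_2T\rceil,$$
where $C_0\ge1$ is an absolute constant.

**Algorithm 1** Exponential Weights with an Optimistic Kernel

*Input:* horizon $T\ge2$, confidence $\delta\in(0,1)$, a positive prior $w_1$ on the candidates, a number $L\ge0$, and a penalty $o\in[0,1]^K$, which is zero unless stated otherwise.

Set $\ell=L+\log(3/\delta)$, $\eta=\min\{1/4,\sqrt{\ell/(\Gamma T)}\}$ and $g(x)=x+\sqrt{1+x^2}$. For $t=1,\dots,T$:

1. Let $p\propto w_t$, and find a $(\Gamma,1/T)$-optimistic kernel $(Q,\lambda)$ for $p$.
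2. Play $A_t\sim p$ and observe $y_t$.
3. Put $\hat r_a=Q_{aA_t}y_t+1-\lambda_a-o_a$ and $u_a=1+2\|Q_a\|_p^2$.
4. Put $F_t(a)=g(\eta\hat r_a)+\eta^2u_a$ and $w_{t+1}(a)=w_t(a)F_t(a)$.

**Theorem 3.2.** *Let $\mu\in\mathcal R_k$, let Assumption 2.1 hold, and let $L\ge\log(1/w_1(k))$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le C\sqrt{\kappa\,T\log T\,\big(L+\log(3/\delta)\big)} .$$

**Corollary 3.3.** *Suppose also that the features are in general position.*

*(i) With the uniform prior and $L=\log K$, the bound is $C\sqrt{dT\log T\log(K/\delta)}$.*

*(ii) There is a choice of prior and $L$ for which the bound is $Cd\sqrt{T\log T\log(dT/\delta)}$ on all instances with $\Delta_{\rm rob}\ge1/T$, whatever the value of $K$.*

At unit noise level, Theorem 3.8 of Banerjee and Gopalan [2026] is vacuous when $\Delta_{\rm rob}<1/T$. In general position, part (ii) therefore removes the factor $\Delta_{\max}/\Delta_{\rm rob}$ wherever that theorem is informative. Part (i) needs no margin, and it saves a further factor of about $\sqrt d$ when $K$ is polynomial in $d$.

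Running Algorithm 1 in epochs gives a bound in terms of the true gap.

**Theorem 3.4.** *Under the hypotheses of Theorem 3.2, there is an algorithm that knows neither $T$ nor the gaps and that satisfies, with probability at least $1-\delta$ and for all $T$,*
$$\mathrm{Reg}_T\le C\,\frac{\kappa\ell}{\Delta_{\min}}\log^2\!\Big(e+\frac{\kappa\ell}{\Delta_{\min}}\Big),\qquad \ell=L+\log(3/\delta).$$

In general position with $d\ge2$, some basis contains the two best arms. Hence $\Delta_{\rm rob}\le\Delta_{\min}$, and $1/\Delta_{\min}\le\Delta_{\max}/\Delta_{\rm rob}^2$.

**Optimality.** Realizable instances with a unique best arm are robust, so the usual lower bounds apply. For $d\ge2$ and $T\ge d^2$, the minimax expected regret is $\Omega(\sqrt{dT})$ for the standard basis padded with zero vectors. It is $\Omega(d\sqrt T)$ for the $K=2^d$ vertices of the cube [Lattimore and Szepesvári, 2020, Theorems 15.2 and 24.1]. Both bounds are proved over finite families of Gaussian instances with unique best arms. For fixed $T$, expected regret is continuous in the means, uniformly over algorithms, so both survive a small perturbation of the features into general position. Thus Corollary 3.3 is optimal up to logarithmic factors.

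**LinUCB.** A different algorithm is needed even in general position.

**Proposition 3.5.** *There is $c>0$ with the following property. Fix $\delta\in(0,1)$, and consider LinUCB as in Theorem 3.8 of Banerjee and Gopalan [2026], with $d=2$ and $R=1$. For every large $T$ there is an instance of the form (1), with $1$-sub-Gaussian noise, on which $\mathrm{Reg}_T\ge T/4$ with probability at least $c$.*

## 4 EXISTENCE OF OPTIMISTIC KERNELS

Suppose that row $a$ of a matrix is a reward vector under which arm $a$ is optimal. In the realizable case the matrix has rank at most $d$, so its average diagonal entry is at most $\sqrt d$ times its root-mean-square entry. With robust rows, the matrix can have full rank. The following property replaces low rank.

**Definition 4.1** (*Monotone Matrix*). A matrix $M\in\mathbb R^{K\times K}$ is monotone if, for all arms $a,b$ and all bases $B$,
$$\langle\varphi_a-\varphi_b,\ \theta_B(M_a-M_b)\rangle\ge0 .$$

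Monotone matrices form a closed convex cone. It contains every matrix with identical rows. It also contains every matrix whose row $a$ lies in $\mathcal R_a$ and whose other rows vanish.

**Theorem 4.2.** *There is an absolute constant $C_0\ge1$ such that, for every monotone $M$ and every distribution $p$ supported on candidates,*
$$\min_{a:\,p_a>0}M_{aa}\le C_0\sqrt\kappa\,\|M\|_p .$$

The proof examines the linear dependencies among $d+2$ sampled arms. Two coefficients of opposite sign and unequal size bound a diagonal entry by off-diagonal entries. The dependencies form a plane, and this forces one of them to contain order $d^2$ such pairs. Volume sampling controls the off-diagonal terms for all the dependencies at once.

**Theorem 4.3.** *For every integer $J\ge1$, every distribution supported on candidates has a $(4C_0^2\kappa J,\,2^{-J})$-optimistic kernel.*

*Remark 4.4.* One cannot replace $\kappa$ by $d$ for all features in Theorem 4.2. Take the features $e_u-e_v$ for $0\le u<v\le d$, with $e_0=0$. Bases are spanning trees. Interpolating the indicator of an edge gives either zero or a cut potential, so the identity matrix is monotone. For uniform $p$, it has $\|I\|_p^2=2/(d(d+1))$.

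## 5 EXTENDING TO CONTEXTUAL BANDITS

Now each context $x$ in a finite set $\mathcal X$ has $K$ arms, with features $\varphi_{x,a}$ and means $\mu_{x,a}$. Together the features span $\mathbb R^d$. An adversary chooses $x_t$ from the past, and regret is measured against the optimal policy $\pi^*$. An instance is robust if, for every basis $B$ of context–arm pairs, $\theta_B(\mu)$ makes $\pi^*(x)$ the unique greedy arm in every context [Banerjee and Gopalan, 2026, Theorem A.18]. The smallest resulting margin is $\Delta_{\rm rob}$.

Let $\Pi$ be the set of policies that are uniquely greedy for some $\theta$. Compute $\kappa$ for each context within the span of its own features, and take the maximum over contexts. Run Algorithm 1 with weights on $\Pi$, using
$$p_a\propto\sum_{\pi:\,\pi(x_t)=a}w_t(\pi),\qquad w_{t+1}(\pi)=w_t(\pi)F_t(\pi(x_t)).$$

**Theorem 5.1.** *On every robust contextual instance satisfying Assumption 2.1, the bound of Theorem 3.2 holds whenever $L\ge\log(1/w_1(\pi^*))$. The uniform prior allows $L=d\log(|\mathcal X|K^2)$. A second prior, depending only on the features, allows $L=d\log((3d+3)/\gamma)$ whenever $0<\gamma\le\min\{1,\Delta_{\rm rob}\}$.*

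If each context is in general position within its span, the regret is therefore
$$O\Big(d\sqrt{T\log T\log(|\mathcal X|K/\delta)}\Big).$$
For arbitrary features, the same bound holds with $d^2$ in place of $d$.

## 6 DISCUSSION AND LIMITATIONS

For almost every feature matrix, the whole robust region admits the regret rate of linear bandits, up to logarithmic factors. The polynomial dependence on $1/\Delta_{\rm rob}$ is a property of LinUCB and can be avoided.

There are three limitations. First, our algorithm is designed for the robust region, whereas Banerjee and Gopalan analyze existing algorithms without modification. It also needs a known bound on the means.

Second, the kernel solves a convex program whose description can be exponentially large. We do not prove a polynomial running time, and the constant $C_0$ from our proof is large.

Third, we do not claim that the bound $\kappa\le d^3$ for degenerate features, or the factor $\sqrt{\log T}$, is sharp. In particular, we do not determine the optimal power of $d$ for contextual bandits with arbitrary features.

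## References

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

D. Banerjee and A. Gopalan. Bad values but good behavior: Learning highly misspecified bandits with function approximation. In *AISTATS*, 2026.

S. Bubeck, N. Cesa-Bianchi, and S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. In *COLT*, 2012.

S. Bubeck, Y. T. Lee, and R. Eldan. Kernel-based methods for bandit convex optimization. In *STOC*, 2017.

O. Catoni. Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'IHP Probabilités et Statistiques*, 2012.

D. Dadush, F. Eisenbrand, R. Pinchasi, T. Rothvoss, and N. Singer. Excluding a line minor via design matrices and column number bounds for the circuit imbalance measure. arXiv:2510.20301, 2025.

C. Dann, C.-Y. Wei, and J. Zimmert. A blackbox approach to best of both worlds in bandits and beyond. In *COLT*, 2023.

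M. Dereziński, M. Warmuth, and D. Hsu. Unbiased estimators for random design regression. *JMLR*, 2022.

A. Ghosh, S. Ray Chowdhury, and A. Gopalan. Misspecified linear bandits. In *AAAI*, 2017.

I. Heller. On linear systems with integral valued solutions. *Pacific Journal of Mathematics*, 1957.

T. Lattimore and A. György. Mirror descent and the information ratio. In *COLT*, 2021.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. In *ICML*, 2020.

C. Liu, M. Yin, and Y.-X. Wang. No-regret linear bandits beyond realizability. In *UAI*, 2023.

C. Liu, D. Qiao, M. Yin, I. Bogunovic, and Y.-X. Wang. No-regret linear bandits under gap-adjusted misspecification. arXiv:2501.05361, 2025.

H. Liu, A. Tajdini, A. Wagenmaker, and C.-Y. Wei. Corruption-robust linear bandits: Minimax optimality and gap-dependent misspecification. arXiv:2410.07533, 2024.

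D. Maran and C. Szepesvári. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967, 2026.

J. Oxley. *Matroid Theory*, 2nd edition. Oxford University Press, 2011.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

W. Zhang, J. He, Z. Fan, and Q. Gu. On the interplay between misspecification and sub-optimality gap in linear contextual bandits. In *ICML*, 2023.

## A Proofs for Optimistic Kernels

### A.1 A Plane of Dependencies

Let $Y=(Y_1,\dots,Y_n)$ be a list of arms, possibly with repeats, whose space of dependencies $\{z\in\mathbb R^n:\sum_jz_j\varphi_{Y_j}=0\}$ has dimension two. Take an $n\times2$ matrix whose columns are an orthonormal basis of this space, and let $v_1,\dots,v_n\in\mathbb R^2$ be its rows. Then
$$z^i=\big(\det(v_i,v_j)\big)_{j\le n}$$
is a dependency that vanishes at $i$. We have $\det(v_i,v_j)\ne0$ exactly when no nonzero dependency vanishes at both $i$ and $j$. Equivalently, deleting positions $i$ and $j$ leaves an independent list.

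Given a matrix $M$, define $N_{ij}=M_{Y_iY_j}$ for $i\ne j$, and $N_{ii}=0$.

**Lemma A.1.** *Let $M$ be monotone, with $M_{Y_jY_j}\ge\tau>0$ for all $j$. If $z$ is a multiple of some $z^i$ and $z_az_b<0$, then*
$$\tau\,\big||z_a|-|z_b|\big|\le|\langle N_a,z\rangle|+|\langle N_b,z\rangle|+|z_bN_{ab}|+|z_aN_{ba}| .\tag{2}$$

*Proof.* By symmetry, assume $z_a\ge|z_b|$ and $z_b<0$. Since $z_b\ne0$, the list without positions $i,b$ is independent. Extend it to a basis $B$, and put $\nu=M_{Y_a}-M_{Y_b}$ and $\theta=\theta_B(\nu)$. The dependency and monotonicity give
$$\sum_{j\ne b}z_j\nu_{Y_j}=|z_b|\,\varphi_{Y_b}^\top\theta\le|z_b|\,\varphi_{Y_a}^\top\theta=|z_b|\,\nu_{Y_a}.$$
Expanding $\nu$ and collecting the diagonal terms yields
$$(z_a-|z_b|)M_{Y_aY_a}\le\langle N_b,z\rangle-\langle N_a,z\rangle-|z_b|(N_{ab}+N_{ba}),$$
which implies (2). □

Call $(a,b)$ an *uneven pair* of $z$ if $z_az_b<0$ and $|z_a|\ge1.1|z_b|$.

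**Lemma A.2.** *Let $S$ be a set of positions. Suppose that four positions $i\in S$ have pairwise independent vectors $v_i$, and that each of their dependencies $z^i$ takes both signs on $S$. Then one of these four dependencies has an uneven pair in $S$.*

*Proof.* Otherwise, for each of the four dependencies, any two nonzero entries in $S$ are within a factor $1.1^2$ in magnitude. Label the four positions $1,\dots,4$, and put $m_{ij}=|\det(v_i,v_j)|>0$. The products $m_{12}m_{34}$, $m_{13}m_{24}$ and $m_{14}m_{23}$ are then within a factor $1.1^4<2$ of each other. By the Plücker identity, one of them is the sum of the other two. This is a contradiction. □

### A.2 Proof of Theorem 4.2

Let $\tau=\min_{p_a>0}M_{aa}$, and assume $\tau>0$.

**Step 1: Reduction.** The arms with $\|M_a\|_p^2\le2\|M\|_p^2$ have mass at least $1/2$. A line contains at most two candidates, and at most one candidate has the zero feature. Set that arm aside. Split the other arms by the sign of their first nonzero coordinate, and then split each part in two to separate parallel arms.

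One of these five classes has mass at least $1/10$. Let $q$ be $p$ conditioned on it, and put $\sigma^2=20\|M\|_p^2$. Every $a$ in the support of $q$ satisfies
$$\|M_a\|_q\le\sigma,\qquad\text{and hence}\qquad\tau\le\sigma/\sqrt{q_a}.\tag{3}$$
If the class is a single arm, we are done. Otherwise $d\ge2$, its features are nonzero and pairwise non-parallel, and every nonzero dependency among them takes both signs.

Steps 2–4 prove $\tau\le C\sqrt s\,\sigma$, where $s=s(\Phi)\ge d$. Step 5 proves $\tau\le Cd^{3/2}\sigma$.

**Step 2: Volume sampling.** By (3), we may assume $\max_aq_a\le1/(880s)$. A proper subspace contains fewer than $s$ arms, so it has mass at most $1/880$. In particular, we can change coordinates so that $\sum_aq_a\varphi_a\varphi_a^\top=I$.

Let $n=d+2$, and write $\mathbb E_0$ for expectation over $n$ independent draws from $q$. Draw the list $Y$ with density proportional to $D(Y)=\det(\Phi_Y^\top\Phi_Y)$ relative to this product law. By Lemma D.1, the normalizer is $\mathbb E_0D=n!/2$.

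The sampled list spans $\mathbb R^d$, so its dependencies form a plane. Let $P$ be the orthogonal projection onto that plane, and define
$$G=\sum_i\|PN_i\|_2^2+\sum_{i\ne j}P_{jj}N_{ij}^2 .$$
We claim that
$$\mathbb E\,G\le4(d+1)\sigma^2.\tag{4}$$

For the first sum, $D(Y)\|PN_1\|_2^2$ is the Gram determinant of the $n\times(d+1)$ matrix $[\Phi_Y,N_1]$. By Cauchy–Binet, it is the sum of the squared minors obtained by deleting one row. Condition on $Y_1=a$ under the product law. The first row is $(\varphi_a,0)$, and the other rows are independent copies of $(\varphi_j,M_{aj})$ with $j\sim q$. Lemma D.1, Hadamard's inequality and (3) give two bounds.

- The minor that omits the first row has second moment at most $(d+1)!\,\sigma^2$.
- Each of the other $d+1$ minors has second moment at most $\|\varphi_a\|_2^2\,d!\,\sigma^2$. To see this, rotate $\varphi_a$ onto a coordinate axis and expand along the first row.

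Since $\sum_aq_a\|\varphi_a\|_2^2=d$, we get
$$\mathbb E_0\big[D\,\|PN_1\|_2^2\big]\le(d+1)\,(d+1)!\,\sigma^2 .$$
Multiplying by $n$ and dividing by $n!/2$ bounds the mean of the first sum by $2(d+1)\sigma^2$.

For the second sum, the matrix determinant lemma gives $D(Y)P_{jj}=D(Y_{-j})$, where $Y_{-j}$ omits position $j$. This does not depend on $Y_j$. Averaging over $Y_j$ first gives $\mathbb E_0[D\,P_{jj}N_{ij}^2]\le(d+1)!\,\sigma^2$. There are $n(n-1)$ terms, so the second sum also has mean at most $2(d+1)\sigma^2$. This proves (4).

**Step 3: Many uneven pairs.** By Cauchy–Binet, $Y$ has the law of a random basis together with two independent draws from $q$, arranged in random order. After two given positions are deleted, the list consists of part of that basis and at most two independent draws. Each such draw lies in the span of the preceding vectors with probability at most $1/880$. So the remaining list is dependent with probability at most $2/880$.

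Let $m=\min\{n,11\}$. Call a set of $m$ positions *good* if its vectors $v_i$ are pairwise independent. A given set fails to be good with probability at most $55\cdot2/880=1/8$. By Markov's inequality, at least half of the $m$-sets are good with probability at least $3/4$. By (4), we can fix a list $Y$ that has this property and also satisfies $G\le8(d+1)\sigma^2$.

Lemma A.2 applies to every good set. If $m=n$, this follows from Step 1. If $m=11$, six of the vectors $v_i$ lie in an open half-plane. In angular order, each of the middle four has a predecessor and a successor, and these give entries of opposite signs.

Thus every good set contains a triple $(i,a,b)$ such that $(a,b)$ is an uneven pair of $z^i$. A triple lies in a fraction $\binom m3/\binom n3$ of the $m$-sets. There are therefore at least $\binom n3/330\ge c_1n^3$ such triples, where $c_1=1/5280$. Hence some $z^i$ has at least $c_1n^2$ uneven pairs. Normalize it to a unit vector $z$.

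**Step 4: Summing the pair inequalities.** Let $z$ have $n_+$ positive and $n_-$ negative entries. Then $n_+n_-\ge c_1n^2$, so $\min\{n_+,n_-\}\ge c_1n$.

Let $\bar x$ be the mean of $|z_j|$ over the support of $z$, and let $S$ be the sum of $(|z_j|-\bar x)^2$ over that support. Each uneven pair has a member whose magnitude differs from $\bar x$ by at least $\bar x/25$. A position belongs to at most $n$ uneven pairs, so $S\ge c_1n\bar x^2/625$. Since $1=\|z\|_2^2\le n\bar x^2+S$, we obtain
$$S\ge c_2:=(1+625/c_1)^{-1}.$$

Define $\bar x_\pm$ and $S_\pm$ in the same way for the two signs. Then $S=S_++S_-+\frac{n_+n_-}{n_++n_-}(\bar x_+-\bar x_-)^2$, and so
$$\sum_{z_a>0>z_b}(|z_a|-|z_b|)^2=n_-S_++n_+S_-+n_+n_-(\bar x_+-\bar x_-)^2\ge\min\{n_+,n_-\}\,S\ge c_1c_2n .$$

Now square (2) and sum over the same pairs. Because $z$ is a unit vector in the range of $P$, we have $\langle N_i,z\rangle^2\le\|PN_i\|_2^2$ and $z_j^2\le P_{jj}$. It follows that
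$$c_1c_2\,n\,\tau^2\le4nG\le32n(d+1)\sigma^2 .$$
Hence $\tau\le C\sqrt d\,\sigma\le C\sqrt s\,\sigma$.

**Step 5: Arbitrary features.** Return to the distribution $q$ of Step 1. By (3), we may assume $\max_aq_a\le1/(8d^2)$. Draw $2d^2$ arms independently from $q$. A given position repeats another arm with probability at most $1/4$. Its off-diagonal row has squared norm above $8d^2\sigma^2$ with probability at most $1/4$. So some outcome contains $d^2$ distinct arms whose off-diagonal rows have norm at most $\sqrt8\,d\sigma$.

Since $d^2>d(d+1)/2$, Lemma D.2 gives a sublist of at most $d+2$ of these arms whose dependencies form a plane, with four pairwise independent vectors $v_i$. By Step 1 and Lemma A.2, some $z=z^i$ has an uneven pair. Normalize so that $\|z\|_\infty=1$.

We can choose an uneven pair $(a,b)$ with $|z_a|\ge1/1.1$. Indeed, if a largest entry belongs to no uneven pair, then all entries of the opposite sign exceed $1/1.1$ in magnitude, and every uneven pair contains one of them. For this pair, $|z_a|-|z_b|\ge1/13$. Since $\|z\|_2\le\sqrt{d+1}$, inequality (2) gives
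$$\tau/13\le4\sqrt{d+1}\cdot\sqrt8\,d\sigma .$$
Together with Step 4, this proves the theorem. □

### A.3 Proof of Theorem 4.3

Put $\Gamma=4C_0^2\kappa J$. Let $\mathcal D$ be the compact convex set of pairs $(Q,\lambda)$, with $\lambda\in[0,1]^K$, that vanish off the support of $p$ and satisfy (K3) with $\varepsilon=2^{-J}$. Consider the bilinear function
$$f(Q,\lambda;M)=\sum_{a,j}p_ap_jQ_{aj}M_{aj}-\sum_ap_a\lambda_aM_{aa}.$$

Fix a monotone $M$. Partition $(0,1]$ into consecutive left-open intervals of lengths $p_a$, in decreasing order of $M_{aa}$. Let $h(u)$ be the diagonal entry of the arm whose interval contains $u$. Let $\lambda_a$ be the fraction of the interval of $a$ that lies in $(2^{-J},1]$. Let $p^{(i)}_a$ be the length of its intersection with $(2^{-i-1},2^{-i}]$.

Theorem 4.2, applied to the distribution $2^{i+1}p^{(i)}$, gives $2^{-i}h(2^{-i})\le2C_0\sqrt\kappa\,\|M\|_{p^{(i)}}$. Also $\sum_i\|M\|_{p^{(i)}}^2\le\|M\|_p^2$. Since $h$ is nonincreasing, Cauchy–Schwarz yields
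$$\sum_ap_a\lambda_aM_{aa}=\int_{2^{-J}}^1h(u)\,du\le\sum_{i=1}^J2^{-i}h(2^{-i})\le\sqrt\Gamma\,\|M\|_p .$$
Take $Q=\sqrt\Gamma M/\|M\|_p$ on the support of $p$, or $Q=0$ if $\|M\|_p=0$. This shows that $\max_{\mathcal D}f(\,\cdot\,;M)\ge0$.

Apply the minimax theorem to $\mathcal D$ and the monotone matrices with entries in $[-1,1]$. By homogeneity, a single $(Q,\lambda)\in\mathcal D$ satisfies $f(Q,\lambda;M)\ge0$ for all monotone $M$. Testing on the matrix whose only nonzero row is $M_a=\nu\in\mathcal R_a$ gives (K1). Testing on the matrices whose rows all equal $e_j$, or all equal $-e_j$, gives (K2). □

## B Proofs of the Regret Bounds

We work in the contextual setting, which includes fixed arms as the case $|\mathcal X|=1$. An independent set of arms in one context extends to a basis of context–arm pairs. So each context of a robust instance is robust within its own span. The distribution $p$ is supported on candidates of the current context and gives positive mass to its optimal arm. Theorem 4.3 therefore supplies the kernel in every round.

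### B.1 Exponential Weights

**Lemma B.1.** *Put $\tilde\mu_{t,a}=\mu_{x_t,a}-o_a$ and $k_t=\pi^*(x_t)$. If $L\ge\log(1/w_1(\pi^*))$, then with probability at least $1-\delta$,*
$$\sum_{t\le T}(\tilde\mu_{t,k_t}-\tilde\mu_{t,A_t})\le17\sqrt{\Gamma T\ell}.$$

*Proof.* The left side is at most $3T$, so we may assume $\eta=\sqrt{\ell/(\Gamma T)}\le1/4$. Fix a round, condition on the past and on $x_t$, and drop the index $t$. Properties (K1)–(K3), together with $|\mu_a|\le1$ and $\mathbb E[y^2\mid A]\le2$, give
$$\mathbb E\hat r_k\ge\tilde\mu_k,\qquad\sum_ap_a\mathbb E\hat r_a\le\langle p,\tilde\mu\rangle+\frac2T,\qquad\mathbb E\hat r_a^2\le2u_a,\qquad\sum_ap_au_a\le3\Gamma .$$
The function $g$ satisfies $0<g(x)\le1+x+x^2/2$ and $1/g(x)=g(-x)$. Thus the total weight $W_t=\sum_\pi w_t(\pi)$ obeys
$$\mathbb E[W_{t+1}/W_t]\le\exp\big(\eta\langle p,\tilde\mu\rangle+2\eta/T+6\eta^2\Gamma\big).\tag{5}$$

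For the optimal arm, put $b=\eta^2u_k$ and $U=\mathbb E[1/g(\eta\hat r_k)]$. Then $U\le1-\eta\tilde\mu_k+b$. The map $x\mapsto x/(1+bx)$ is concave on $(0,\infty)$, and $1/U\ge2-U$. By Jensen's inequality,
$$\mathbb E\frac1{F(k)}\le\frac1{1/U+b}\le\frac1{1+\eta\tilde\mu_k}\le\exp(-\eta\tilde\mu_k+4\eta^2).\tag{6}$$

Inequalities (5) and (6) define two nonnegative supermartingales that start at one. By Markov's inequality, with probability at least $1-2\delta/3$,
$$\log W_{T+1}\le\eta\sum_t\langle p_t,\tilde\mu_t\rangle+2\eta+6\eta^2\Gamma T+\log\frac3\delta,$$
$$\sum_t\log F_t(k_t)\ge\eta\sum_t\tilde\mu_{t,k_t}-4\eta^2T-\log\frac3\delta .$$
Since $W_{T+1}\ge e^{-L}\prod_tF_t(k_t)$, these imply
$$\sum_t\big(\tilde\mu_{t,k_t}-\langle p_t,\tilde\mu_t\rangle\big)\le2+10\eta\Gamma T+\frac{2\ell}\eta=2+12\sqrt{\Gamma T\ell}.$$
By the Azuma–Hoeffding inequality, replacing $\langle p_t,\tilde\mu_t\rangle$ by $\tilde\mu_{t,A_t}$ adds at most $3\sqrt{T\log(3/\delta)/2}$, except with probability $\delta/3$. □

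Taking $o=0$ proves Theorem 3.2, Corollary 3.3(i) and the first statement of Theorem 5.1.

### B.2 The Two Priors

Every policy in $\Pi$ is induced by a cell of an arrangement of at most $|\mathcal X|\binom K2$ hyperplanes in $\mathbb R^d$. Hence $|\Pi|\le(|\mathcal X|K^2)^d$, which gives the value of $L$ for the uniform prior.

For the second prior, let $\mathcal B=\{\theta:\max_{x,a}|\varphi_{x,a}^\top\theta|\le1\}$. Give each policy a weight proportional to the volume of the part of $(d+1)\mathcal B$ on which it is uniquely greedy.

Let $B$ be a basis of maximum absolute determinant. By Cramer's rule, every feature has coordinates in $[-1,1]$ in this basis, so $\theta_B(\mu)\in d\mathcal B$. The set $\theta_B(\mu)+(\gamma/3)\mathcal B$ lies in $(d+1)\mathcal B$. On this set every fitted gap is at least $\Delta_{\rm rob}-2\gamma/3>0$, so all its points induce $\pi^*$. Therefore
$$w_1(\pi^*)\ge\big(\gamma/(3d+3)\big)^d.$$
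This completes the proof of Theorem 5.1. Taking $\gamma=1/T$ gives Corollary 3.3(ii). □

### B.3 Proof of Theorem 3.4

We test a leading arm by penalizing it, in the spirit of the reduction of Dann et al. [2023]. For epoch $i\ge1$, put $n=2^i$ and $\delta_i=\delta/(4i^2)$. Let $B_i$ be the bound of Lemma B.1 for horizon $n$ and confidence $\delta_i$, and put $\varepsilon_i=3B_i/n$. The epoch proceeds as follows.

1. Run Algorithm 1 for $n$ rounds, and let $\hat k$ be the most played arm.
2. If $\varepsilon_i\le1$, run a fresh copy for $n$ rounds with penalty $\varepsilon_i$ on $\hat k$ alone. If this copy plays $\hat k$ more than $n/2$ times, play $\hat k$ forever.

With probability at least $1-\delta$, Lemma B.1 holds in all runs. Assume this event.

If $\hat k\ne k$, each play of $\hat k$ in the second run has penalized regret at least $\varepsilon_i$, and no play has negative penalized regret. So $\hat k$ is played at most $n/3$ times, and the algorithm does not commit.

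If $\varepsilon_i\le\Delta_{\min}/2$, the first run makes at most $n/6$ suboptimal plays, so $\hat k=k$. In the second run all other arms have penalized gap at least $\varepsilon_i$. They are played at most $n/3$ times, and the algorithm commits.

The true regret in epoch $i$ is at most $2B_i+n\varepsilon_i=5B_i$. Moreover, $\sqrt2\le B_{i+1}/B_i\le C$ and $B_i^2\le C\kappa\ell\,i^22^i$. Let $j+1$ be the first index with $\varepsilon_{j+1}\le\Delta_{\min}/2$. Since $\varepsilon_1>1$, we have $j\ge1$. The total regret is at most $CB_j$, and
$$B_j=\frac{3B_j^2}{2^j\varepsilon_j}\le\frac{C\kappa\ell\,j^2}{\Delta_{\min}} .$$
Finally, $\varepsilon_j>\Delta_{\min}/2$ implies $2^j\le C\kappa\ell j^2/\Delta_{\min}^2$. Hence $j\le C\log(e+\kappa\ell/\Delta_{\min})$. □

## C LinUCB: Proof of Proposition 3.5

After four forced pulls that make the design matrix $V$ invertible, LinUCB maximizes $\varphi_a^\top\hat\theta+\sqrt{\beta_t}\|\varphi_a\|_{V^{-1}}$. Here $\hat\theta$ is the least-squares estimate and $\beta_t=2\log((1+t/2)/\delta)$.

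Put $b=\beta_T$, and take $\gamma=T^{-1/2}$ and $\xi=b^{-1/2}$ in (1). Arms 1 and 2 are noiseless, and arm 3 pays $\pm1$ independently. Let $Z_r$ be the sum of its first $r$ rewards. By the invariance principle, $Z_{\lfloor ub\rfloor}/\sqrt b$ converges to Brownian motion with drift $-1$. So there is an absolute $c>0$ such that, for large $T$, with probability at least $c$,
$$\sqrt b<Z_r<2\sqrt b\qquad\text{for all }b/100\le r\le9b .$$
Assume this event.

Given the counts $n_1,n_2,n_3$, put $n=n_1+n_2$, $f=n_1/n$, $h=n_1n_2/n$ and $D=n_3+\gamma^2h$. In the coordinates $(\frac34\theta_1+f\gamma\theta_2,\ \theta_2)$, the design matrix is $\mathrm{diag}(n,D)$. The least-squares estimates are $\alpha=(1+f)/2$ and $\vartheta=(\gamma h/2-Z_{n_3})/D$. The three indices are
$$\begin{aligned}
U_1&=\alpha+(1-f)\gamma\vartheta+\sqrt{\beta_t\big(1/n+(1-f)^2\gamma^2/D\big)},\\
U_2&=\alpha-f\gamma\vartheta+\sqrt{\beta_t\big(1/n+f^2\gamma^2/D\big)},\\
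U_3&=-\vartheta+\sqrt{\beta_t/D}.
\end{aligned}$$

Let $t_0=\lfloor\sqrt T\rfloor$. While $n_1\le t_0$, we have $\gamma h\le1$, $|\vartheta|\le3/2$ and $n_3\le D\le n_3+1$. Three facts follow for large $T$, as long as $n_1\le t_0$.

1. If $n_3=\lfloor9b\rfloor$, then $U_3\le1/3+o(1)$ and $U_2\ge1/2-o(1)$. So $n_3$ never exceeds $9b$.
2. For $t_0/2\le t\le t_0$, we have $U_1,U_2\le1+o(1)$ and $\beta_t\ge b/3$. If $n_3<b/100$, then $U_3\ge4$ and arm 3 is played. So $n_3\ge b/100$ by round $t_0$.
3. After round $t_0$, the first two facts give $Z_{n_3}>\sqrt b$. Hence
$$U_1-U_2\le\gamma\vartheta+\frac{\gamma^2\sqrt{bn}}{2D}\le\frac\gamma D\Big(\frac12-\sqrt b+\frac{\sqrt b}2\Big)<0 .$$

By induction, arm 1 is not played in rounds $t_0+1,\dots,T$. The regret is at least $(T-t_0)/2\ge T/4$. □

## D Technical Lemmas

**Lemma D.1** (see Dereziński et al. [2022]). *If $x_1,\dots,x_m$ are independent copies of a finitely supported random vector $x\in\mathbb R^r$, and $m\ge r$, then*
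$$\mathbb E\det\Big(\sum_ix_ix_i^\top\Big)=\frac{m!}{(m-r)!}\det\mathbb E[xx^\top].$$

**Lemma D.2** (Tutte and Heller). *Any set of more than $d(d+1)/2$ nonzero, pairwise non-parallel vectors in $\mathbb R^d$ contains an independent set $I$ and four further vectors whose images modulo $\mathrm{span}(I)$ are pairwise independent and span a plane.*

The conclusion of Lemma D.2 says that the vector matroid has a $U_{2,4}$ minor. By Tutte's theorems, a real-representable matroid with no such minor is regular [Oxley, 2011, Chapter 6]. A simple regular matroid of rank at most $d$ has at most $d(d+1)/2$ elements [Heller, 1957].
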